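\documentclass[twoside,11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\zo}{\{0,1\}}
\renewcommand{\S}{\mathbb{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Agnostic Learnability of Disjunctions\\ on Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the approximation of disjunctions under symmetric (that is, permutation-invariant) distributions on $\zo^n$. \citet{FK15} proved that $n^{O(\log(1/\eps))}$ basis functions suffice to approximate every disjunction to $\ell_1$ error $\eps$, and deduced an agnostic learning algorithm with the same running time. We give a simpler proof. On each Hamming layer we expand the disjunction into monomials. Either the constant $1$ is already a good approximation, or the monomials of degree at least $3\log_2(1/\eps)$ can be deleted, at a cost bounded by the triangle inequality and the binomial theorem. Negated variables need no separate argument.

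The same calculation covers product distributions. For completeness, we also include a direct proof of the accompanying $\Omega(\sqrt n)$ lower bound on the degree of a single polynomial used for all layers.
\end{abstract}

\section{Introduction}
An agnostic learner receives random examples with arbitrary labels, and has to predict almost as well as the best function in a given class \citep{Haussler92,KSS94}. Disjunctions are among the simplest classes for which the complexity of this task is not understood. For arbitrary distributions and constant excess error, \citet{KKMS08} obtained running time $2^{\tilde O(\sqrt n)}$ using $\ell_1$ regression. This was improved to $2^{\tilde O(n^{1/3})}$ by \citet{DKR25} and \citet{CPS25}.

Much faster algorithms exist when the distribution has structure. \citet{BOW10} analyzed polynomial regression on all product distributions, and \citet{CGMV26} recently did so on a broad class of high-temperature graphical models. For symmetric distributions, \citet{Wim10} showed how to learn halfspaces, and thus disjunctions, with excess error $\eps$ in time $n^{O(1/\eps^4)}$. \citet{FK15} reduced the time for disjunctions to $n^{O(\log(1/\eps))}$. Their result rests on an approximation theorem, which is the subject of this note.

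\subsection{Our Results}
We give a short, self-contained proof of the main theorem of \citet{FK15}, in the following explicit form.

\begin{theorem}\label{th:main}
For every $n$ and $\eps\in(0,1)$ there is a set $\S$ of at most $(n+1)^{\lceil 3\log_2(1/\eps)\rceil}$ functions on $\zo^n$ with the following property. For each disjunction $c$, some linear combination $p$ of functions in $\S$ satisfies $\E_{x\sim\D}[|c(x)-p(x)|]\le\eps$ for all symmetric distributions $\D$.
\end{theorem}

For $\eps\le 1/2$ this size is $n^{O(\log(1/\eps))}$, and for larger $\eps$ the constant function $1/2$ alone suffices. Like \citet{Wim10} and \citet{FK15}, we work on one Hamming layer at a time. Write $\D_r$ for the uniform distribution on the points of weight $r$. Every symmetric distribution is a mixture of $\D_0,\ldots,\D_n$, so the substance of Theorem~\ref{th:main} is the next statement.

\begin{theorem}\label{th:layer}
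Let $0\le r\le n$ and $\eps\in(0,1)$. Each disjunction $c$ admits a polynomial $p$ of degree less than $3\log_2(1/\eps)$ with $\E_{x\sim\D_r}[|c(x)-p(x)|]\le\eps$.
\end{theorem}

The only earlier proof of an $O(\log(1/\eps))$ bound that we know is that of \citet{FK15}. It begins with monotone disjunctions and distinguishes four ranges of the parameters. In the main range it interpolates the disjunction by a univariate polynomial, estimates the hypergeometric probabilities one by one, and sums the resulting series to bound the \emph{squared} error. A general disjunction is then split into its positive and negative parts. The two approximations are multiplied, and the Cauchy--Schwarz inequality controls the product of their errors. The resulting degree is about $82\log_2(3/\eps)$.

Our proof uses no interpolation, hypergeometric estimates or second moments, and has no reduction to the monotone case. All it needs to know about $\D_r$ is that $j$ given bits are all $1$ with probability at most $(r/n)^j$, and all $0$ with probability at most $(1-r/n)^j$.

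Several ingredients come from earlier work. The use of the constant $1$ for a disjunction that is almost always true appears in \citet{FK15}. Truncated inclusion--exclusion goes back to Bonferroni, and \citet{EGLNV98} used it to show that $O(\log(1/\eps))$-wise independence fools combinatorial rectangles \citep[see also][]{GY14}. For a monotone disjunction, the truncation is in fact the interpolating polynomial of Feldman and Kothari written in another way. Bounding a tail by weighting terms of degree $j$ with $2^j$ is the usual device of Chernoff and Rankin.

What we add is the observation that a term-by-term bound suffices on a layer, for all sign patterns at once. The argument for independent bits does not transfer literal by literal: on a layer $x_i$ and $\bar x_j$ are positively correlated, and negating only some of the variables destroys the symmetry. We instead negate all variables or none, so that $r\le n/2$, and expand in the variables rather than the literals. Each negated literal then multiplies our error bound by $2r/n\le 1$, and can be ignored.

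The calculation also recovers the corresponding result for product distributions \citep{BOW10,FK15}.

\begin{theorem}\label{th:product}
Theorem~\ref{th:layer} remains true with any product distribution on $\zo^n$ in place of $\D_r$.
\end{theorem}

\citet{FK15} showed in addition that the set $\S$ cannot consist of low-degree monomials. They derived this by linear programming duality from the approximate degree of OR. Theorem~\ref{th:main} does not depend on this lower bound, but we include a direct proof so that all three of their approximation results are covered.

\begin{theorem}\label{th:lower}
Let $c=x_1\vee\cdots\vee x_n$. There is an explicit symmetric distribution $\D$ on which every polynomial $p$ of degree at most $\sqrt n/3$ has $\E_{x\sim\D}[|c(x)-p(x)|]>1/3$.
\end{theorem}

\subsection{Applications}
The learning result of \citet{FK15} follows by running $\ell_1$ regression over $\S$.

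\begin{corollary}\label{cor:learn}
For $\eps\in(0,1/2]$, a single algorithm with running time $n^{O(\log(1/\eps))}$ agnostically learns disjunctions with excess error $\eps$ on all symmetric and all product distributions.
\end{corollary}

We refer to \citet{FK15} for the consequences for DNF formulas and decision trees, and to \citet{FK14} for those concerning coverage functions and private data release.

\section{Preliminaries}
For $T\subseteq[n]=\{1,\ldots,n\}$, put $x_T=\prod_{i\in T}x_i$ and $\bar x_T=\prod_{i\in T}(1-x_i)$. Empty products equal $1$. A disjunction that contains a variable together with its negation is constant and needs no approximation. Every other disjunction $c$ satisfies $1-c=x_A\bar x_B$, where the disjoint sets $A$ and $B$ index its negated and unnegated variables, respectively.

Polynomials on $\zo^n$ are taken to be multilinear. The Hamming weight of $x$ is denoted by $|x|$. When the distribution is clear from the context, $\|f\|_1$ stands for $\E[|f(x)|]$.

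\subsection{Agnostic Learning}
The material of this subsection is used only for Corollary~\ref{cor:learn}.

\begin{definition}
An algorithm \emph{agnostically learns} a class $\C$ on $\D$ with excess error $\eps$ if the following holds for every distribution of pairs $(x,y)\in\zo^n\times\zo$ with $x\sim\D$. From independent examples it produces, with probability at least $2/3$, a Boolean hypothesis $h$ such that
\[
\pr[h(x)\ne y]\le\min_{c\in\C}\pr[c(x)\ne y]+\eps .
\]
\end{definition}

The standard guarantee for $\ell_1$ regression is due to \citet[Theorem~5 and its proof]{KKMS08}. They present it for monomials, and their argument applies to any basis \citep[see][Section~2.1]{FK15}.

\begin{theorem}\label{th:regression}
Let $\phi_1,\ldots,\phi_M:\zo^n\to\zo$ be computable in time polynomial in $n$. Suppose that every member of $\C$ is within $\ell_1$ distance $\Delta$ of their span under $\D$. Then $\ell_1$ regression over these functions, followed by thresholding, gives an algorithm that agnostically learns $\C$ on $\D$ with excess error $\Delta+\eps$, in time polynomial in $n$, $M$ and $1/\eps$.
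\end{theorem}

\section{$\ell_1$ Approximation on Symmetric Distributions}
We start with the expectation of a monomial on a layer. Let $x\sim\D_r$ and $\mu=r/n$. Revealing the bits of $T$ one at a time gives
\begin{equation}\label{eq:moment}
\E[x_T]=\prod_{i=0}^{|T|-1}\frac{r-i}{n-i}\le\mu^{|T|},
\end{equation}
since the product vanishes if $|T|>r$, and otherwise all its factors lie in $[0,\mu]$. Exchanging zeros and ones gives $\E[\bar x_T]\le(1-\mu)^{|T|}\le e^{-\mu|T|}$.

\subsection{Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{th:layer}]
Replacing every $x_i$ by $1-x_i$ preserves degrees, maps disjunctions to disjunctions, and turns $\D_r$ into $\D_{n-r}$. So we may assume that $\mu\le1/2$. Expand
\begin{equation}\label{eq:expand}
c=1-x_A\bar x_B=1-\sum_{T\subseteq B}(-1)^{|T|}x_{A\cup T}.
\end{equation}
If $e^{-\mu|B|}\le\eps$, take $p=1$. Its error is at most $\E[\bar x_B]\le e^{-\mu|B|}\le\eps$.

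Otherwise $e^{\mu|B|}<1/\eps$, and we obtain $p$ by deleting from \eqref{eq:expand} the terms of degree at least $3\log_2(1/\eps)$. By \eqref{eq:moment} and $2\mu\le1$, each deleted term satisfies
\[
\E[x_{A\cup T}]\le 2^{-|A\cup T|}\,(2\mu)^{|A\cup T|}\le\eps^3\,(2\mu)^{|T|}.
\]
The triangle inequality and the binomial theorem now give
\[
\|c-p\|_1\le\eps^3\sum_{T\subseteq B}(2\mu)^{|T|}=\eps^3(1+2\mu)^{|B|}\le\eps^3e^{2\mu|B|}\le\eps.\qedhere
\]
\end{proof}

It remains to put the layers together.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $t=\lceil3\log_2(1/\eps)\rceil$ and
\[
\S=\bigl\{\mathbf 1[|x|=r]\cdot x_T\ :\ 0\le r\le n,\ |T|<t\bigr\}.
\]
There are at most $(n+1)^{t-1}$ choices of $T$, so $|\S|\le(n+1)^t$. Given $c$, let $p_r$ be the polynomial that Theorem~\ref{th:layer} provides for $\D_r$. The function $p=\sum_r\mathbf 1[|x|=r]\cdot p_r$ lies in the span of $\S$. It has error at most $\eps$ on each $\D_r$, and hence on every mixture of them.
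\end{proof}

\subsection{Lower Bound for a Single Polynomial}
The hard distribution below is supported on the weights $0$, $1$ and $9j^2$. A support of this shape is used in the explicit dual polynomials for OR of \citet{Spalek08} and \citet[Section~4.6]{BT13}. Finite differences are a standard way to verify such constructions; see \citet[Appendix~B]{SW19}, and \citet[Section~4]{IE26} for a similar difference quotient. We only adapt these ideas to the $\ell_1$ setting.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $m=\lfloor\sqrt n/3\rfloor$, $a_j=2/(9j^2-1)$ and $s=\sum_{j=1}^m a_j$. Since $a_j\le1/(4j^2)$ for $j\ge1$, we have $s<1/2$. Define
\[
\D=\frac1{2+2s}\Bigl(\D_0+(1+s)\D_1+\sum_{j=1}^m a_j\D_{9j^2}\Bigr).
\]
Let $p$ have degree at most $m$. By the equality in \eqref{eq:moment}, there is a univariate polynomial $f$ of degree at most $m$ with $f(r)=\E_{x\sim\D_r}[1-p(x)]$ for $0\le r\le n$. If $\delta_r$ denotes the $\ell_1$ error of $p$ on $\D_r$, then $\delta_0=|1-f(0)|$, and $\delta_r\ge|f(r)|$ for $r\ge1$.

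The quotient $g(z)=(f(9z^2)-f(1))/(9z^2-1)$ is an even polynomial of degree less than $2m$ (it is zero if $m=0$). Its difference of order $2m$ therefore vanishes:
\[
\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}g(j)=0 .
\]
The central binomial coefficient is the largest, so $|g(0)|\le2\sum_{j=1}^m|g(j)|$. In terms of $f$,
\[
|f(0)-f(1)|\le\sum_{j=1}^m a_j\,|f(9j^2)-f(1)|\le s\,\delta_1+\sum_{j=1}^m a_j\delta_{9j^2}.
\]
Consequently,
\[
1\le|1-f(0)|+|f(0)-f(1)|+|f(1)|\le\delta_0+(1+s)\delta_1+\sum_{j=1}^m a_j\delta_{9j^2}.
\]
The right-hand side is $2+2s$ times the error of $p$ on $\D$, and $2+2s<3$.
\end{proof}

\section{Polynomial Approximation on Product Distributions}
For independent bits, the argument of Section~\ref{sec:upper} becomes a variant of that of \citet{EGLNV98}.

\begin{proof}[Proof of Theorem~\ref{th:product}]
Negating individual variables preserves independence, so we may assume that $A=\emptyset$ in \eqref{eq:expand}. Let $\mu_i=\E[x_i]$ and $\lambda=\sum_{i\in B}\mu_i$. If $e^{-\lambda}\le\eps$, then $p=1$ has error $\prod_{i\in B}(1-\mu_i)\le\eps$. Otherwise, delete the terms of degree at least $3\log_2(1/\eps)$ to obtain $p$. A deleted term has $\E[x_T]\le\eps^3\prod_{i\in T}2\mu_i$, and therefore
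\[
\|c-p\|_1\le\eps^3\prod_{i\in B}(1+2\mu_i)\le\eps^3e^{2\lambda}\le\eps.\qedhere
\]
\end{proof}

\section{Agnostic Learning of Disjunctions}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Take the set $\S$ from the proof of Theorem~\ref{th:main}, with accuracy $\eps/2$. It has $n^{O(\log(1/\eps))}$ members, each computable in polynomial time. Summing over $r$ shows that its span contains every monomial of degree less than $3\log_2(2/\eps)$. By Theorems~\ref{th:main} and~\ref{th:product}, every disjunction is thus within $\ell_1$ distance $\eps/2$ of this span, on any symmetric or product distribution. Apply Theorem~\ref{th:regression} with both error parameters equal to $\eps/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.23797(2026)]{IE26}
A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection. Preprint, arXiv:2612.23797, 2026.

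\bibitem[Blais et~al.(2010)]{BOW10}
E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80:273--294, 2010.

\bibitem[Bun and Thaler(2013)]{BT13}
M.~Bun and J.~Thaler. Dual lower bounds for approximate degree and Markov--Bernstein inequalities. arXiv:1302.6191, 2013.

\bibitem[Chandrasekaran et~al.(2026)]{CGMV26}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

\bibitem[Chen et~al.(2025)]{CPS25}
X.~Chen, S.~Patel, and R.~A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

\bibitem[Diakonikolas et~al.(2025)]{DKR25}
I.~Diakonikolas, D.~M. Kane, and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

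\bibitem[Even et~al.(1998)]{EGLNV98}
G.~Even, O.~Goldreich, M.~Luby, N.~Nisan, and B.~Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Structures \& Algorithms}, 13(1):1--16, 1998.

\bibitem[Feldman and Kothari(2014)]{FK14}
V.~Feldman and P.~Kothari. Learning coverage functions and private release of marginals. In \emph{COLT}, 2014. arXiv:1304.2079.

\bibitem[Feldman and Kothari(2015)]{FK15}
V.~Feldman and P.~Kothari. Agnostic learning of disjunctions on symmetric distributions. \emph{Journal of Machine Learning Research}, 16:3455--3467, 2015. arXiv:1405.6791.

\bibitem[Gopalan and Yehudayoff(2014)]{GY14}
P.~Gopalan and A.~Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials with applications. arXiv:1402.3543, 2014.

\bibitem[Haussler(1992)]{Haussler92}
D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 100(1):78--150, 1992.

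\bibitem[Kalai et~al.(2008)]{KKMS08}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6):1777--1805, 2008.

\bibitem[Kearns et~al.(1994)]{KSS94}
M.~Kearns, R.~Schapire, and L.~Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 17:115--141, 1994.

\bibitem[Sherstov and Wu(2019)]{SW19}
A.~A. Sherstov and P.~Wu. Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$. arXiv:1901.00988, 2019.

\bibitem[\v{S}palek(2008)]{Spalek08}
R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem[Wimmer(2010)]{Wim10}
K.~Wimmer. Agnostically learning under permutation invariant distributions. In \emph{FOCS}, 2010.

\end{thebibliography}

\end{document}
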